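# Full parallel Boltzmann Machines with 4n/3 + O(1) neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Faassen proved that a sequential Boltzmann machine with $n$ neurons can be replaced by a synchronously full parallel one with $3n$ neurons and the same minima. The two-layer construction of momentum annealing gives $2n$. We show that $\lceil 4n/3\rceil+6$ neurons suffice, again with symmetric weights and without self feedback. The solution moves back and forth between two overlapping sets of $n$ neurons, and two further neurons tell which set has to be read. If the minima must be fixed points, as they are in Faassen's machine, then $2n+2\lceil\log_2(n+1)\rceil$ neurons suffice.

We also prove lower bounds for *mapping schemes*. These are encodings, independent of the weights, that display every spin vector in a stable cycle with the right pseudo energy. If all but $o(n)$ neurons hold only constants or copies of spins, then the factor $4/3$ is optimal, and so is the factor $2$ for fixed points. Without this restriction a mapping scheme still needs $(76n-2)/75$ neurons.

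## 1 Introduction

Let $\mathcal B$ be a Boltzmann machine with $n$ neurons. Its configurations are the spin vectors $x\in\mathcal S_n=\{-1,1\}^n$, its links form a real symmetric matrix $W$ with zero diagonal, and its energy is

$$\mathcal H_x=-\frac12x^TWx. \tag{1}$$

When neuron $i$ is updated at temperature $T$, it takes the state $y_i\in\{-1,1\}$ with probability

$$\frac{\exp\big(y_i(Wx)_i/T\big)}{2\cosh\big((Wx)_i/T\big)}. \tag{2}$$

The *sequential* machine updates one random neuron per trial. Its stationary distribution is the Gibbs distribution, proportional to $\exp(-\mathcal H_x/T)$. Throughout the paper, asymptotic convergence refers to the limit of the stationary distribution for $T\downarrow0$, and minima are global minima. In this sense the sequential machine converges to the uniform distribution on the minima of $\mathcal H$.

The *synchronously full parallel* machine applies (2) to all neurons at once. By the work of PERETTO [10] and of AARTS, KORST and ZWIETERING [1, 12], it converges instead to the minima of the *pseudo energy*

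$$\overline{\mathcal H}_x=-\sum_i\big|(Wx)_i\big|. \tag{3}$$

To minimize (1) in full parallel mode, one therefore looks for a larger machine whose pseudo energy has the desired minima. The question is how large it has to be.

FAASSEN [5, Theorem 1] identified the minimization of (3) with a bilinear program, proved it NP-hard, and showed that $3n$ neurons suffice. He completes every neuron to a triangle of strong links.

The smallest earlier construction we know has $2n$ neurons. OKUYAMA et al. [8] take the bipartite double of the graph, which BRUCK [2] had used for Hopfield networks, and join the two copies of each neuron by a strong link. If this graph is run as a full parallel machine, its pseudo energy is minimal at all pairs $(x,y)$ of minima of $\mathcal H$. Unlike Faassen's minima, these need not be fixed points.

In stochastic cellular automata [3, 4] each spin is coupled to its own previous state, and then no additional spins are needed. This coupling is a nonzero diagonal, which a Boltzmann machine does not have.

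Both known constructions give every spin at least one additional neuron as its memory. We show that one additional neuron can serve three spins, so that $\lceil4n/3\rceil+6$ neurons suffice. The price is that the solution appears alternately in two places, with a clock indicating the current one. A second construction keeps Faassen's fixed points and uses $2n+O(\log n)$ neurons.

Section 2 collects what we need about the pseudo energy and defines mapping schemes, a class which contains both earlier constructions and both new ones. Section 3 gives the constructions. In section 4 we prove that their leading terms are optimal among mapping schemes in which only $o(n)$ neurons compute nonlinear functions of $x$, and that no mapping scheme has size $n+o(n)$.

## 2 Pseudo energy

From now on $\mathcal H$ is the energy of the given machine $\mathcal B$, and $\overline{\mathcal H}$ is the pseudo energy of a full parallel machine with $N$ neurons and matrix $V$. The matrix $V$ is always symmetric with zero diagonal.

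We recall the bilinear description of such a machine [5, 10]. By (2) it moves from $s$ to $t$ with probability $\exp(s^TVt/T)/\sum_{t'}\exp(s^TVt'/T)$. Consider the distribution

$$\Pi_T(s,t)=\frac1{Z(T)}\exp\left(\frac{s^TVt}{T}\right),\qquad s,t\in\mathcal S_N. \tag{4}$$

It is symmetric in $s$ and $t$, and its conditional distribution given $s$ is the transition probability. So its first marginal satisfies detailed balance and is the stationary distribution. For $T\downarrow0$, $\Pi_T$ tends to the uniform distribution on the pairs that maximize $s^TVt$. Since

$$\overline{\mathcal H}_s=-\max_{t\in\mathcal S_N}s^TVt,$$

the minima of the pseudo energy are exactly the first components of these pairs.

We call a pair $(s,t)$ *stable* if

$$t_p(Vs)_p>0\quad\text{and}\quad s_p(Vt)_p>0\qquad\text{for every neuron }p. \tag{5}$$

Equivalently, changing any single entry of $s$ or $t$ strictly decreases $s^TVt$. At temperature zero a stable pair is a cycle of length two, or a fixed point if $s=t$. It satisfies $\overline{\mathcal H}_s=\overline{\mathcal H}_t=-s^TVt$.

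An *encoding* of size $N$ is a pair of maps $s,t:\mathcal S_n\to\mathcal S_N$ such that every variable $x_i$ occurs, possibly negated, as a coordinate function of $s$ and as a coordinate function of $t$. It is a *mapping scheme* if for every $W$ there is a matrix $V$ with the following properties.

- **(M1)** The pair $(s(x),t(x))$ is stable for every $x$.
- **(M2)** There are constants $\kappa>0$ and $c$ with $\overline{\mathcal H}_{s(x)}=\kappa\mathcal H_x+c$ for every $x$.
- **(M3)** If $x$ minimizes $\mathcal H$, then $s(x)$ minimizes $\overline{\mathcal H}$.

The matrix $V$ may depend on $W$ in any way, and its entries may be arbitrarily large. A scheme is *static* if $s=t$.

The $2N$ coordinate functions $s_p,t_p$ are the *slots* of the encoding. A slot is a *copy* if it equals $x_i$ or $-x_i$ for some $i$, a *blank* if it is constant, and *nonlinear* otherwise. We write $k$ for the number of nonlinear slots. At least $2n$ slots are copies, so

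$$k\le2(N-n). \tag{6}$$

Faassen's encoding $s(x)=t(x)=(x,x,x)$ and the two-layer encoding $s(x)=t(x)=(x,x)$ are static mapping schemes with $k=0$.

## 3 Bilinear programming and shifted copies

Put $m=\lceil n/3\rceil$ and fix $\lambda>0$. We build a *register* of $n+m$ neurons which alternates between $(x,\mathbf 1)$ and $(\mathbf 1,x)$, where $\mathbf 1$ has length $m$. First we choose the links of the register as if its blanks had the value $0$. Then we produce the blanks by linear terms. Finally we replace the linear terms by six neurons.

**The register.** The case $n=3$ shows the idea. Join four neurons in a path with weights $d_1,d_2,d_3$. At $(x_1,x_2,x_3,0)$ and $(0,y_1,y_2,y_3)$ the bilinear form has the value

$$d_1x_1y_1+d_2x_2y_2+d_3x_3y_3+d_2x_3y_1.$$

The first three terms favor $x=y$. The last one is an unwanted effect of the symmetry of the links. A link of weight $-d_2$ between the ends of the path turns it into $d_2(x_3y_1-x_1y_3)$. This expression vanishes for $x=y$. It does not contain the middle spin, so large $d_1$ and $d_3$ dominate it.

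For general $n$ let $I=\{i: m<i\le n-m\}$ be the set of middle indices. Note that $n-m\le2m$. Let $G$ be the upper triangular matrix with $g_{ij}=w_{ij}$ for $i<j$ and with diagonal entries $g_{ii}=d_i$, which we choose below. Let $E_{p,q}$ be the symmetric matrix of a single link of weight 1 between $p$ and $q$. The register gets the matrix

$$U=\sum_{1\le i\le j\le n}g_{ij}E_{i,\,j+m}\;-\sum_{\substack{i\le j\\ i,j\in I}}g_{ij}E_{i-m,\,j+2m}. \tag{7}$$

All indices lie between $1$ and $n+m$, and the two ends of each link are different. So $U$ is symmetric with zero diagonal.

If entries with an index outside $\{1,\dots,n\}$ are read as zero, then

$$(x,0)^TE_{i,\,j+m}\,(0,y)=x_iy_j+x_{j+m}\,y_{i-m}.$$

For $i\le j$ the second term is present exactly when $i,j\in I$. In that case $i\le2m$, and hence

$$(x,0)^TE_{i-m,\,j+2m}\,(0,y)=x_{i-m}\,y_{j+m}.$$

Summing up, we obtain $(x,0)^TU(0,y)=x^TMy$ with $M=G+A$, where

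$$x^TAy=\sum_{\substack{i\le j\\ i,j\in I}}g_{ij}\big(x_{j+m}\,y_{i-m}-x_{i-m}\,y_{j+m}\big).$$

The matrix $A$ is antisymmetric. Therefore $M_{ii}=d_i$ and

$$x^TMx=\sum_id_i-\mathcal H_x\qquad\text{for all }x\in\mathcal S_n. \tag{8}$$

For $i,j\in I$ we have $i-m\le m$ and $j+m>n-m$. So the rows and columns of $A$ with an index in $I$ vanish. Moreover $A$ depends on $d_i$ only for $i\in I$. We can therefore set

$$d_i=\lambda+\sum_{j\ne i}\big(|M_{ij}|+|M_{ji}|\big) \tag{9}$$

without circularity: first for $i\in I$, where (9) reads $d_i=\lambda+\sum_j|w_{ij}|$, and then for the other indices.

By (9), $x_i(Mx)_i\ge\lambda$ and $x_i(M^Tx)_i\ge\lambda$ for all $x\in\mathcal S_n$ and all $i$. Summing over the coordinates in which two spin vectors differ gives

$$x^TMy\le\min\{x^TMx,\;y^TMy\}-2\lambda\qquad\text{for }x\ne y. \tag{10}$$

**The blanks.** Let $\sigma$ be the indicator vector of the last $m$ register neurons and $\tau$ that of the first $m$. For register configurations $s_R,t_R\in\mathcal S_{n+m}$ define

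$$\Phi(s_R,t_R)=(s_R-\sigma)^TU(t_R-\tau)+K(\sigma^Ts_R+\tau^Tt_R),\qquad K=\lambda+2\max_p\sum_q|U_{pq}|.$$

The entries of $s_R-\sigma$ and $t_R-\tau$ have absolute value at most 2. So changing one of the last $m$ entries of $s_R$, or one of the first $m$ entries of $t_R$, from $-1$ to $1$ increases $\Phi$ by at least

$$2K-4\max_p\sum_q|U_{pq}|=2\lambda. \tag{11}$$

When all these entries are 1 we have

$$\Phi\big((x,\mathbf 1),(\mathbf 1,y)\big)=x^TMy+2Km. \tag{12}$$

Up to an additive constant, $\Phi$ equals

$$s_R^TUt_R+\alpha^Ts_R+\beta^Tt_R,\qquad\alpha=K\sigma-U\tau,\quad\beta=K\tau-U\sigma.$$

**The clock.** The linear terms for $s_R$ and $t_R$ differ, so we need a signal which alternates in time. Driving a symmetric network by a clock subnetwork is a known device; see ORPONEN [9]. Our clock consists of two triangles. The links of the first have weight $L$ and those of the second have weight $-L$, where

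$$L=\lambda+\|\alpha\|_1+\|\beta\|_1.$$

Choose a neuron $c_+$ in the first triangle and a neuron $c_-$ in the second. Link each register neuron $p$ to $c_+$ with weight $(\alpha_p+\beta_p)/2$, and to $c_-$ with weight $(\beta_p-\alpha_p)/2$. This completes the matrix $V$. Its size is $N=n+m+6=\lceil4n/3\rceil+6$.

In a triangle the six products $s_pt_q$, $p\ne q$, correspond to the edges of a cycle of length six. Their sum is 6 if the six spins agree, and at most 2 otherwise. Hence the two triangles together contribute $12L$ to $s^TVt$ in exactly four *regular* clock states, and at most $8L$ in all others.

In one regular state, which we call *standard*, $s$ equals 1 on both triangles, while $t$ equals $1$ on the first and $-1$ on the second. The other three arise from it by the maps $(s,t)\mapsto(t,s)$ and $(s,t)\mapsto(-s,-t)$, which preserve $s^TVt$. In the standard state the links between clock and register contribute $\alpha^Ts_R+\beta^Tt_R$. So there $s^TVt$ equals $\Phi(s_R,t_R)$ plus a constant.

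In any state these links contribute at most $2(\|\alpha\|_1+\|\beta\|_1)$ in absolute value. Replacing an irregular clock state by the standard one therefore increases $s^TVt$ by at least

$$4L-4(\|\alpha\|_1+\|\beta\|_1)=4\lambda. \tag{13}$$

**The minima.** Let $(s(x),t(x))$ be the pair with the standard clock state and with registers $(x,\mathbf 1)$ and $(\mathbf 1,x)$. We call

$$(s(x),t(x)),\quad(t(x),s(x)),\quad(-s(-x),-t(-x)),\quad(-t(-x),-s(-x))$$

the four *code pairs* of $x$. By (8), (12) and $\mathcal H_{-x}=\mathcal H_x$, each of them has the value $s^TVt=C_0-\mathcal H_x$, with $C_0$ independent of $x$.

Define the *read-out* of a configuration $z\in\mathcal S_N$ by

$$\rho(z)=\begin{cases}(z_1,\dots,z_n)&\text{if }z_{c_+}=z_{c_-},\\(z_{m+1},\dots,z_{m+n})&\text{otherwise.}\end{cases} \tag{14}$$

The first components of the four code pairs of $x$ are distinct, and all have the read-out $x$.

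Now take any pair $(s,t)$. We make its clock regular by (13), and by symmetry we may then assume that the clock is standard. Next we correct the blanks by (11). Finally we make $y$ equal to $x$ by (10) and (12). Each step that changes the pair gains at least $2\lambda$. Thus

$$\text{every pair that is not a code pair lies at least }2\lambda\text{ below some code pair.} \tag{15}$$

So the maximizers of $s^TVt$ are exactly the code pairs of the minima of $\mathcal H$.

The estimates (13), (11) and (10) also show that changing a single entry of $(s(x),t(x))$ strictly lowers its value, whether the entry belongs to the clock, to a blank or to a copy. Hence (M1)–(M3) hold, with $k=0$.

At a positive temperature, (15) shows that $\Pi_T$ gives mass at most $4^Ne^{-2\lambda/T}$ to the pairs that are not code pairs. Conditioned on a code pair, $\rho(s)$ has exactly the Gibbs distribution of $\mathcal B$, because every $x$ has four code pairs of value $C_0-\mathcal H_x$.

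To bound the weights put $\omega=\max_i\sum_j|w_{ij}|$. For $i\in I$ we have $d_i\le\lambda+\omega$. So every row and column of $A$ has $\ell_1$-norm at most $\lambda+2\omega$, and $d_i\le3\lambda+5\omega$ for all $i$. A row of $U$ draws on at most four rows or columns of $G$. Its $\ell_1$-norm is therefore $O(\lambda+\omega)$, and the same bound holds for $K$ and for the entries of $\alpha$ and $\beta$. By (7), each nonzero entry of $G$ creates at most two links.

**Fixed points.** Our second construction starts from the two-layer graph. In full parallel mode that graph carries two spin vectors, which change places in every trial. To make them agree, one would like to put a positive diagonal on one layer. We obtain the effect of such a diagonal from off-diagonal entries, by restricting both vectors to a hyperplane. The hyperplane is enforced in the usual way, by binary slack variables and a squared penalty (see LUCAS [7]).

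Let $r=\lceil\log_2(n+1)\rceil$ and

$$a=(a_1,1,\dots,1,\;1,2,4,\dots,2^{r-1})\in\mathbb Z^{n+r},$$

where $a_1=1$ for odd $n$ and $a_1=2$ for even $n$. For $x\in\mathcal S_n$ the sum $\sum_{i\le n}a_ix_i$ is odd and has absolute value at most $2^r-1$. Every such number has exactly one representation $\pm1\pm2\pm\dots\pm2^{r-1}$. So $x$ has exactly one extension $\hat x\in\mathcal S_{n+r}$ with $a^T\hat x=0$.

Let $\widehat W$ be $W$ padded with zeros to size $n+r$, and put

$$V=\begin{pmatrix}B_0&B_1\\B_1&0\end{pmatrix},\qquad B_0=\operatorname{diag}(a_i^2)-aa^T,\qquad B_1=K'\,\mathrm{Id}-aa^T+\widehat W,$$

with $K'=1+\omega+\|a\|_1^2$. Then $V$ is symmetric with zero diagonal, and $B_1$ is strictly diagonally dominant with positive diagonal. For $s=(u,v')$ and $t=(v,u')$ we have

$$s^TVt=u^TB_0v+u^TB_1u'+v'^TB_1v.$$

By diagonal dominance, a maximizer has $u'=u$ and $v'=v$. The value is then

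$$2K'(n+r)+\sum_ia_i^2u_iv_i-\Big[(a^Tu)^2+(a^Tu)(a^Tv)+(a^Tv)^2\Big]+u^T\widehat Wu+v^T\widehat Wv.$$

The sum over $i$ is largest exactly when $u=v$. The bracket is nonnegative and vanishes exactly when $a^Tu=a^Tv=0$. The last two terms are largest exactly when the first $n$ entries of $u$ and of $v$ are minima of $\mathcal H$. These conditions can be met together. So the maximizers are precisely the pairs $s=t=(\hat x,\hat x)$ in which $x$ minimizes $\mathcal H$.

For arbitrary $x$ we have $B_0\hat x=\operatorname{diag}(a_i^2)\hat x$, and $B_1\hat x$ has the signs of $\hat x$. Hence $(\hat x,\hat x)$ is a stable fixed point, and its pseudo energy is $4\mathcal H_x$ plus a constant. This is a static mapping scheme with $k\le4r$.

The following theorem collects the results of this section.

**Theorem 1** *Let $\mathcal B$ be a sequential Boltzmann machine with $n$ neurons, $e$ links and energy $\mathcal H$. Let $\omega=\max_i\sum_j|w_{ij}|$ and $\lambda>0$.*

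*i) There is a synchronously full parallel Boltzmann machine with $N=\lceil4n/3\rceil+6$ neurons whose read-out (14) converges asymptotically to the uniform distribution on the minima of $\mathcal H$. The read-out maps the minima of its pseudo energy four-to-one onto the minima of $\mathcal H$.*

*ii) This machine has at most $2e+O(n)$ links. The six weights inside the clock are $O(n(\lambda+\omega))$, and all others are $O(\lambda+\omega)$. At every temperature $T>0$, the stationary distribution of the read-out is within total variation distance $4^Ne^{-2\lambda/T}$ of the Gibbs distribution of $\mathcal B$.*

*iii) There is a synchronously full parallel Boltzmann machine with $2n+2\lceil\log_2(n+1)\rceil$ neurons whose first $n$ neurons converge asymptotically to the uniform distribution on the minima of $\mathcal H$. All minima of its pseudo energy are stable fixed points, and they correspond one-to-one to the minima of $\mathcal H$.*

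*Both machines have no self feedback and no bias terms, and both are obtained from $W$ with $O(n^2)$ arithmetic operations.*

## 4 Lower bounds and trees in bipartite graphs

Fix a mapping scheme $(s,t)$ of size $N$ with $k$ nonlinear slots. We describe its copies by a bipartite graph. A small scheme turns out to need many tree components in this graph, and we then bound their number.

Let $P$ be the $N\times n$ matrix with $(Px)_p=s_p(x)$ if the slot $s_p$ is a copy, and with row $p$ equal to zero otherwise. Define $Q$ from $t$ in the same way. If the nonlinear slots of $s$ agree at $x$ and $x'$, then $s(x)-s(x')=P(x-x')$. The same holds for $t$ and $Q$.

The graph $\Gamma$ has the $2n$ vertices $i^s$ and $i^t$, $1\le i\le n$. We call $i^s$ and $i^t$ *mates*. A neuron $p$ with $s_p=\pm x_i$ and $t_p=\pm x_j$ is an edge between $i^s$ and $j^t$. A neuron with exactly one copy slot is a half-edge at the corresponding vertex. By the definition of an encoding, every vertex meets an edge or a half-edge.

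By a *tree* we mean a component of $\Gamma$ without half-edges and without cycles, where parallel edges count as a cycle. A tree has at least two vertices and uses one neuron less than it has vertices. Any other component uses at least as many neurons as it has vertices. If there are $\nu$ trees, then

$$N\ge2n-\nu. \tag{16}$$

Let $C$ be a tree. By propagating a sign along its edges we find vectors $a_C,b_C\in\{0,\pm1\}^n$, with supports $\{i:i^s\in C\}$ and $\{i:i^t\in C\}$, such that

$$Pa_C=Qb_C. \tag{17}$$

They are unique up to a common sign.

**Conflicts.** A *conflict* is a set of one or two trees with the following property. For some choice of the signs, the sums $a=\sum a_C$ and $b=\sum b_C$ over the set satisfy

$$(Qa)_p=1\quad\text{and}\quad(Pb)_p=-1\qquad\text{for some neuron }p.$$

We claim that there are at most $k$ pairwise disjoint conflicts.

Suppose there are $k+1$, with vectors $a^j$ and $b^j$. The $a^j$ have disjoint supports, and so have the $b^j$. For $\varepsilon\in\mathcal S_{k+1}$ let $x(\varepsilon)$ and $y(\varepsilon)$ be the spin vectors obtained from $\sum_j\varepsilon_ja^j$ and $\sum_j\varepsilon_jb^j$ by replacing zeros with ones.

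The nonlinear slots of $s(x(\varepsilon))$ and of $t(y(\varepsilon))$ together take at most $2^k$ values. So they agree for two different vectors $\varepsilon$ and $\varepsilon'$. By (17),

$$z:=s(x(\varepsilon))-s(x(\varepsilon'))=t(y(\varepsilon))-t(y(\varepsilon')).$$

We may assume that $\varepsilon_j=1$ and $\varepsilon'_j=-1$ for some $j$. Let $p$ be the neuron of conflict $j$, and let $V$ satisfy (M1). We have $t_p(x(\varepsilon))=1$ and $t_p(x(\varepsilon'))=-1$, so (5) and the first expression for $z$ give $(Vz)_p>0$. We also have $s_p(y(\varepsilon))=-1$ and $s_p(y(\varepsilon'))=1$, so the second expression gives $(Vz)_p<0$. This contradiction proves the claim.

Choose a maximal family of pairwise disjoint conflicts, and call the trees outside it *live*. There are at least $\nu-2k$ live trees, and no conflict consists of live trees only. This has the following consequence:

$$\text{if }i^sj^t\text{ is an edge and both }i^t\text{ and }j^s\text{ lie in live trees, then they lie in the same tree.} \tag{18}$$

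Indeed, let $p$ be the neuron of the edge. The sign of $(Qa)_p=\pm a_j$ is set by the tree of $j^s$, and the sign of $(Pb)_p=\pm b_i$ by the tree of $i^t$. Two different trees would therefore form a conflict.

**Swaps.** A *swap* is a pair of live trees $\{i^s,j^t\}$ and $\{j^s,i^t\}$ with $i\ne j$. It consists of two neurons which exchange their spins in every trial. Different swaps involve disjoint pairs of variables. We claim that the number $g$ of swaps satisfies

$$g\le4k+1. \tag{19}$$

Let $a,b$ be the vectors of the tree $\{j^s,i^t\}$, and let $p$ be the neuron of the other tree. Both $Qa$ and $Pb$ are equal to the $p$-th unit vector up to sign. Since the tree is not a conflict, $Qa=Pb$. Together with (17) this shows that $u=a+b$ and $v=a-b$ satisfy

$$Pu=Qu,\qquad Pv=-Qv. \tag{20}$$

Both vectors lie in $\{0,\pm1\}^n$ and have the support $\{i,j\}$.

Suppose that $g\ge4k+2$. Take the vectors $u^1,\dots,u^{k+1}$ of $k+1$ swaps and the vectors $v^1,\dots,v^{3k+1}$ of $3k+1$ other swaps. For sign vectors $\varepsilon$ and $\delta$ let $x(\varepsilon,\delta)$ be $\sum_j\varepsilon_ju^j+\sum_j\delta_jv^j$ with zeros replaced by ones. Color $(\varepsilon,\delta)$ by the values of the nonlinear slots at this point. There are at most $R=2^k$ colors.

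Fix $R+1$ values of $\varepsilon$. For each $\delta$, two of them receive the same color. There are at most $R\binom{R+1}2\le R^3$ possibilities for this pair and its color, and there are $2R^3$ values of $\delta$. So two values of $\delta$ give the same pair and the same color.

We obtain four spin vectors $x^0\pm u\pm v$ on which all nonlinear slots are constant. Here $u,v\in\{0,\pm1\}^n$ are nonzero, have disjoint supports and satisfy (20). Add up $s(x)^TVt(x)$ over these four points, each weighted by the product of its two signs. For every symmetric $V$ the result is

$$4\big[(Pu)^TVQv+(Pv)^TVQu\big]=4\big[-(Pu)^TVPv+(Pv)^TVPu\big]=0.$$

By (M1) and (M2) the same sum equals $4\kappa\,u^TWv$.

Call $W$ *generic* if no nontrivial combination of the $w_{ij}$, $i<j$, with coefficients $0,\pm1$ vanishes. Distinct powers of 2 are an example. For generic $W$ we have $u^TWv\ne0$. This contradiction proves (19).

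**Loops.** A *loop* is a tree of the form $\{i^s,i^t\}$. Its variable is held by a single neuron in both configurations, and it has no other copy. We claim that the number $\ell$ of loops satisfies

$$\ell\le22k. \tag{21}$$

This is where the zero diagonal enters. We use the following statement.

> *Let $f(x,y)=x^TMy+b^Tx+c^Ty$ on $\mathcal S_\ell\times\mathcal S_\ell$, where $M$ is any real matrix with zero diagonal. Let $X$ be the set of all $x$ such that $(x,x)$ is a global maximum of $f$ and changing any single entry of $(x,x)$ strictly decreases $f$. Then $|X|\le2^{21\ell/22}$.*

To deduce (21), take the matrix $V$ that belongs to $W=0$. By (M1) and (M3), every pair $(s(x),t(x))$ is stable and maximizes $s^TVt$. Set the variables outside the loops to 1. Among the $2^\ell$ remaining spin vectors, at least $2^{\ell-k}$ have the same values in the nonlinear slots, and hence in all slots outside the loops.

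Fix these values, and let the $2\ell$ slots of the loops vary freely. After absorbing the signs of the copies, $s^TVt$ becomes a constant plus a function $f$ as above. Its matrix has zero diagonal because $V$ has. Thus $2^{\ell-k}\le2^{21\ell/22}$, which is (21).

The proof of the statement needs GROTHENDIECK's theorem in its factorization form [11, Theorem 2.1; see section 4 there for the constant]. It says the following. If a real matrix $B$ satisfies $|x^TBy|\le F$ for all sign vectors $x,y$, then there are probability vectors $\pi,\pi'$ such that

$$|u^TBv|\le K_GF\Big(\sum_i\pi_iu_i^2\Big)^{1/2}\Big(\sum_i\pi'_iv_i^2\Big)^{1/2} \tag{22}$$

for all real vectors $u,v$. Here $K_G<1.8$ is an absolute constant.

Put $\gamma=21/22$. We use induction on $\ell$, the case $\ell=0$ being trivial. Suppose that $\ell\ge1$ and $|X|>2^{\gamma\ell}$, and let $x$ be uniformly distributed on $X$. If we fix the coordinates in a nonempty set $J$ to the same pattern $\eta$ in both arguments, then $f$ becomes a function of the same kind in fewer variables, plus a constant. The induction hypothesis gives

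$$\operatorname{Prob}\{x_J=\eta\}\le\frac{2^{\gamma(\ell-|J|)}}{|X|}<2^{-\gamma|J|}.$$

This is the blockwise density condition of GÖÖS et al. [6]. It implies that $x_J$ has entropy at least $\gamma|J|$ bits, and that

$$|\mathbb E\,x_i|\le2^{1/22}-1<0.033. \tag{23}$$

Let $F=\max f$. Since $f$ has average zero and is not constant, $F>0$. Averaging over one argument gives $\|b\|_1\le F$ and $\|c\|_1\le F$. Averaging $f(u,v)$ and $f(-u,-v)$ shows that $u^TMv\le F$, and hence $|u^TMv|\le F$, for all sign vectors $u,v$. So (22) applies to $B=(M+M^T)/2$.

Number the coordinates so that $\pi_1\ge\dots\ge\pi_\ell$, and put

$$\mu_i=\mathbb E[x_i\mid x_1,\dots,x_{i-1}].$$

By Pinsker's inequality, a spin with mean $\theta$ has entropy at most $1-\theta^2/(2\ln2)$ bits. The chain rule for entropy therefore gives

$$\sum_{i\le j}\mathbb E\,\mu_i^2\le2(1-\gamma)j\ln2=\frac{j\ln2}{11}\qquad\text{for every }j.$$

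As the $\pi_i$ are nonincreasing, summation by parts yields $\sum_i\pi_i\,\mathbb E\,\mu_i^2\le(\ln2)/11$. We also have $\mathbb E(2x_i-\mu_i)^2=4-3\,\mathbb E\,\mu_i^2\le4$.

The entries of $x-\mu$ are martingale differences, so they are orthogonal. Since $B$ has zero diagonal, $\mathbb E\,(x-\mu)^TB(x-\mu)=0$. By the symmetry of $B$, (22) and the Cauchy–Schwarz inequality,

$$\mathbb E\,x^TMx=\mathbb E\,\mu^TB(2x-\mu)\le2K_GF\sqrt{\frac{\ln2}{11}}<0.91F.$$

With (23) we arrive at

$$F=\mathbb E\,f(x,x)<0.91F+0.066F<F.$$

This contradiction proves the statement, and with it (21).

**Counting the trees.** Call a live tree *closed* if the mates of all its vertices lie in live trees, and *open* otherwise. By (18) and connectedness, the mates of the vertices of a closed tree $C$ all lie in a single live tree $C^*$.

Give each of the $2n$ vertices one unit of charge. A vertex in a live tree passes its unit to that tree. Any other vertex passes its unit to the component of its mate, if that component is a live tree. Now every open tree has at least three units, and so has every closed tree with at least three vertices.

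For a closed tree $C$ with two vertices there are three cases.

1. If $C^*=C$, then $C$ is a loop.
2. If $C^*\ne C$ and $C^*$ is closed, then $(C^*)^*=C$. So $C^*$ has two vertices, and the two trees form a swap.
3. If $C^*$ is open, we move one unit from $C^*$ to $C$.

Consider an open tree which gives away $j\ge1$ units. It contains the $2j$ mates of the vertices of the receiving trees. It also contains a vertex whose mate lies in no live tree, and it has received the unit of that mate. So it keeps at least $2j+2-j\ge3$ units.

In the end every live tree has at least three units, except for the loops and the trees of the swaps, which have two. Hence

$$2n\ge3(\nu-2k)-\ell-2g.$$

Together with (16), (19) and (21) this gives

$$3N\ge4n-6k-\ell-2g\ge4n-2-36k.$$

Inserting (6) we get $75N\ge76n-2$.

In a static scheme, every variable that does not belong to a loop is held by at least two neurons. So in that case $N\ge2n-\ell\ge2n-22k$.

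Finally let $k=0$. Then (M1) alone excludes loops, because the input $(Vs(x))_p$ of a loop neuron would not depend on the variable that it has to reproduce. The rest of the argument uses only (M1) and (M2), and only for one generic $W$. We have proved the following.

**Theorem 2** *Consider encodings of $n$ spins which have size $N$ and $k$ nonlinear slots.*

*i) Every mapping scheme satisfies $N\ge(4n-2)/3-12k$.*

*ii) Every static mapping scheme satisfies $N\ge2n-22k$.*

*iii) Every mapping scheme, whatever its value of $k$, satisfies $N\ge(76n-2)/75$.*

*iv) If $k=0$, then $N\ge(4n-2)/3$ holds as soon as (M1) and (M2) can be satisfied for a single generic $W$.*

## 5 Interpretation

The two theorems determine the smallest size of a mapping scheme made of copies and blanks up to an additive constant. It lies between $(4n-2)/3$ and $\lceil4n/3\rceil+6$. Almost every $W$ is generic, so by Theorem 2 iv) an encoding of this kind gains at most a constant from being tailored to a typical instance, as long as it keeps (M1) and (M2). Adding $o(n)$ neurons that compute arbitrary functions of $x$ does not change the leading term either. The slack neurons of our second construction are of this type, and that construction has the optimal leading term among static schemes with $k=o(n)$.

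The proofs also explain the number three. Suppose that spins are shifted back and forth along a path of neurons. An inner neuron has to follow its left neighbor in one trial and its right neighbor in the next, with the same weights. It can follow the weaker link while the neighbor at the stronger link is blank. Blanks occur only at the two ends, so there is room for two inner neurons and hence for three spins. A longer path contains a conflict. Two neurons which simply exchange their spins need no blank, but by (19) a scheme without nonlinear slots can contain only one such swap.

The results concern the size of the machine and its stationary distributions. We make no claim about the time needed to approach them. As in Faassen's machine, strong links hold the spins in place, and his simulations [5] show that such links can slow down annealing considerably on dense graphs. The very strong links of the clock play a different role: its four regular states are equivalent under the symmetries of $s^TVt$, and each of them carries all the minima.

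## 6 Conclusion

Every sequential Boltzmann machine with $n$ neurons can be replaced by a full parallel one with $\lceil4n/3\rceil+6$ neurons, if the solution is read from the place that a clock indicates. The earlier constructions need $3n$ and $2n$ neurons. If all minima have to be fixed points, $2n+O(\log n)$ neurons suffice.

Both leading terms are optimal for mapping schemes with $o(n)$ nonlinear slots, the second among the static ones. For mapping schemes with a linear number of nonlinear slots we have only shown that the best factor lies between $76/75$ and $4/3$. Whether such schemes can do better than $4/3$ remains open.
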